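\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,cite}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\ee}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ng}{\mathcal{N}_{\mathcal{L}_2}}
\newcommand{\No}{\mathcal{N}_{\rm op}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{On the Equivalence of $\LL_2$-Gain Estimation and Operator Approximation: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bound on the $\LL_2$-gain of a plant is enough for small-gain controller design, and one may hope to get such a bound from less data than a model would need. Sharf showed that for Lipschitz systems with inputs in a finite-dimensional set, the two sample complexities in fact agree up to constant factors. His proof determines the growth rate of each, using a projective distance, two cover indices and a volume estimate. We give a direct proof that needs none of these: run an algorithm for either problem on the zero system, and replace each input it samples by a fixed number of nearby inputs. The new inputs solve both problems. The constant is explicit, and the assumptions of nonempty interior and of small tolerance are no longer needed.
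\end{abstract}

\section{Introduction}
Data-driven control aims to design controllers from measured trajectories when no reliable model is available. One way to do so is to infer a single input-output property of the plant, such as its $\LL_2$-gain, and then apply a feedback theorem. For linear time-invariant plants, one sufficiently rich trajectory can serve this purpose \cite{Willems,Koch}. For Lipschitz nonlinear plants, Montenbruck and Allg\"ower \cite{Montenbruck} bound the gain by sampling a fine net of inputs. The large cost of such nets is discussed in \cite{LoCicero}.

Sharf \cite{Sharf} proved that this cost is inherent: up to constant factors, estimating the gain to a tolerance $\ee$ takes as many samples as approximating the whole operator to the same tolerance. Related facts are classical in information-based complexity. Sukharev \cite{Sukharev} treated the search for the extremum of a Lipschitz function. Wasilkowski \cite{Wasilkowski} and Novak \cite{Novak} showed that on convex symmetric classes, computing a norm or a maximum is about as hard as approximation; see \cite[Section 2.2]{Krieg} for a short recent account. These classical results compare \emph{errors at equal sample size}, whereas the theorem of \cite{Sharf} compares \emph{sample sizes at equal error}. To pass from one to the other, \cite{Sharf} introduces a projective distance, compares its cover index with that of the norm, and bounds the latter from both sides, so that each complexity is shown to be of order $(L/\ee)^n$ in dimension $n$.

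In this paper, we compare the two complexities without estimating either of them. The inputs which a successful algorithm samples on the zero system form a net. A net which is twice as fine solves both problems. Subdividing a cube around each input turns the first net into the second. Each step takes one paragraph, and both inequalities of the theorem come out of the same argument.

The individual ideas are known. The first two steps are the classical arguments of \cite{Sukharev,Bakhvalov,Wasilkowski}, and versions of them appear in \cite[Theorems 1 and 2]{Sharf}. The third is the doubling property of Euclidean space, which is used to change scales in Lipschitz optimization \cite[Appendix A]{Bachoc}. Our contribution is to apply it to the algorithm's own samples, which makes the geometric part of \cite{Sharf} unnecessary. No result from these works is assumed.

\paragraph*{Notation}
We write $\LL_2$ for the space of real square-integrable signals on a fixed time interval, and $\|\cdot\|$ for its norm. A signal $f\in\LL_2$ with $\|f\|=1$ is fixed throughout. For a finite nonempty set $S$, we put $\dist(u,S)=\min_{s\in S}\|u-s\|$.

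\section{Background and Problem Formulation}
We work in the setting of \cite{Sharf}. The admissible inputs form a nonempty, closed and bounded set $\U\subseteq\LL_2$ with $0\notin\U$, so that
\begin{align*}
r=\inf_{u\in\U}\|u\|>0,\qquad R=\sup_{u\in\U}\|u\|<\infty.
\end{align*}
A system is an $L$-Lipschitz operator $H:\U\to\LL_2$, where $L>0$ is known. Its $\LL_2$-gain, or operator norm, is
\begin{align*}
\|H\|=\sup_{u\in\U}\frac{\|H(u)\|}{\|u\|}<\infty.
\end{align*}

\begin{defn}
An $N$-sample algorithm selects $u_1,\dots,u_N\in\U$ one at a time and observes $H(u_1),\dots,H(u_N)$. Each selected input, and the final answer, is a function of the data observed so far. Given $\ee>0$, the algorithm solves
\begin{itemize}
\item[i)] \emph{gain estimation} with tolerance $\ee$ if, for every system $H$, its answer is a real number $\gamma$ with $\|H\|\le\gamma\le\|H\|+\ee$;
\item[ii)] \emph{operator approximation} with tolerance $\ee$ if, for every system $H$, its answer is an $L$-Lipschitz operator $G:\U\to\LL_2$ with $\|H-G\|\le\ee$.
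\end{itemize}
The sample complexities $\Ng(\U,\ee,L)$ and $\No(\U,\ee,L)$ are the least $N$ for which i) and ii), respectively, can be solved. They are infinite if there is no such $N$.
\end{defn}

Both problems need at least one sample, since the constant systems $u\mapsto tf$ have arbitrarily large gains.

The main result of \cite{Sharf}, Theorem 4 there, reads as follows. Let $\U$ be a compact set with nonempty interior in a finite-dimensional subspace of $\LL_2$, and let $c<1$. Then there are $C_1,C_2>0$, depending only on $\U$ and $c$, such that
\begin{align}\label{eq.Goal}
C_1\No(\U,\ee,L)\le\Ng(\U,\ee,L)\le C_2\No(\U,\ee,L)
\end{align}
whenever $0<\ee<cL$. We prove a stronger form of this statement in Theorem \ref{thm.Main}.

\section{Sample Complexity Bounds}
In this section, we show that one condition on the sampled inputs governs both problems.

\begin{defn}
A finite nonempty set $S\subseteq\U$ is a \emph{relative $\delta$-net} if
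\begin{align}\label{eq.Net}
\dist(u,S)\le\delta\|u\|\qquad\text{for all }u\in\U.
\end{align}
\end{defn}

We begin with necessity.

\begin{thm}\label{thm.Lower}
Suppose that an algorithm solves either problem with tolerance $\ee$. Then the set $S$ of inputs it samples on the zero system is a relative $\frac{\ee}{L}$-net.
\end{thm}
\begin{proof}
Put $D(u)=L\dist(u,S)f$. The claim is exactly that $\|D\|\le\ee$. The operators $D$ and $-D$ are $L$-Lipschitz and vanish on $S$. By induction on the samples, the algorithm therefore sees the same data, and gives the same answer, on $0$, $D$ and $-D$. If the answer is a number $\gamma$, then $\|D\|\le\gamma\le\|0\|+\ee=\ee$. If it is an operator $G$, then $2\|D\|\le\|D-G\|+\|{-D}-G\|\le2\ee$.
\end{proof}

Conversely, a net which is twice as fine is sufficient.

\begin{thm}\label{thm.Upper}
Sampling a relative $\frac{\ee}{2L}$-net $S$ suffices to solve both problems with tolerance $\ee$.
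\end{thm}
\begin{proof}
The data determine the set $\mathcal{C}$ of $L$-Lipschitz operators which agree with $H$ on $S$, and $H\in\mathcal{C}$. If $G\in\mathcal{C}$, $u\in\U$, and $s\in S$ is nearest to $u$, then
\begin{align*}
\|G(u)-H(u)\|&\le\|G(u)-G(s)\|+\|H(s)-H(u)\|\\
&\le2L\|u-s\|\le\ee\|u\|.
\end{align*}
Thus $\|G-H\|\le\ee$ for all $G\in\mathcal{C}$. Any member of $\mathcal{C}$ is then a valid approximation, and $\gamma=\sup_{G\in\mathcal{C}}\|G\|$ satisfies $\|H\|\le\gamma\le\|H\|+\ee$.
\end{proof}

Although we will not need it, these two theorems already give a comparison at different tolerances. It sharpens \cite[Theorem 3]{Sharf}, which has $2\ee/(1-\ee/L)$ in place of $2\ee$ and requires $\ee<L$.

\begin{cor}\label{cor.Sandwich}
For all $\ee,L>0$,
\begin{align*}
\No(\U,2\ee,L)\le\Ng(\U,\ee,L)\le\No(\U,\ee/2,L).
\end{align*}
\end{cor}
\begin{proof}
An $N$-sample algorithm for either problem with tolerance $\eta$ yields a relative $\frac{\eta}{L}$-net of at most $N$ points. This net solves the other problem with tolerance $2\eta$. Take $\eta=\ee$ and $\eta=\ee/2$.
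\end{proof}

\section{Refining the Samples}
Only a factor of two separates the net provided by Theorem \ref{thm.Lower} from the net required by Theorem \ref{thm.Upper}. In finite dimension, this factor costs a fixed number of new inputs for each old one, which gives the main result.

\begin{thm}\label{thm.Main}
Suppose that $\U$ lies in an $n$-dimensional subspace $F$ of $\LL_2$, and let $k=\lceil4\sqrt{n}\,R/r\rceil$. Then for all $\ee,L>0$,
\begin{align*}
k^{-n}\No(\U,\ee,L)\le\Ng(\U,\ee,L)\le k^n\No(\U,\ee,L).
\end{align*}
In particular, \eqref{eq.Goal} holds with $C_1=k^{-n}$ and $C_2=k^n$.
\end{thm}
\begin{proof}
It suffices to show that if either problem can be solved with $N$ samples, then both can be solved with at most $k^nN$ samples, with the same tolerance $\ee$. Identify $F$ with $\R^n$ through an orthonormal basis, and put $\delta=\ee/L$.

By Theorem \ref{thm.Lower}, there is a set $S$ of at most $N$ points such that $\dist(u,S)\le\delta R$ on $\U$. Hence the cubes $s+[-\delta R,\delta R]^n$, $s\in S$, cover $\U$. Cut each of them into $k^n$ equal subcubes, whose diameter is $2\delta R\sqrt{n}/k\le\delta r/2$. From each subcube that meets $\U$, pick one point of $\U$. The resulting set $S'$ has at most $k^nN$ points, and
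\begin{align*}
\dist(u,S')\le\frac{\delta r}{2}\le\frac{\ee}{2L}\|u\|\qquad\text{for all }u\in\U.
\end{align*}
By Theorem \ref{thm.Upper}, sampling $S'$ solves both problems.
\end{proof}

The proof is now complete. It uses neither the interior of $\U$ nor a bound on $\ee/L$. The following remarks are supplementary.

\begin{rem}
If we do assume $\ee\le cL$ with $c<1$, then the constants can be made to depend on $n$ and $c$ alone. Indeed, $\|u-s\|\le\delta\|u\|$ and $\delta\le c$ give $(1-c)\|u\|\le\|s\|\le2\|u\|$. So $u$ lies in the cube with center $s$ and half-side $\delta\|s\|/(1-c)$. Use these cubes in the proof, with $k=\lceil8\sqrt{n}/(1-c)\rceil$. The subcube containing $u$ then has diameter at most $\delta\|s\|/4\le\delta\|u\|/2$, as required.
\end{rem}

\begin{rem}
The growth rate found in \cite{Sharf} can be read off from the same cubes. If $N$ denotes either complexity, then
\begin{align*}
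\mathrm{vol}(\U)\left(\frac{L}{2R\ee}\right)^n\le N\le\left\lceil\frac{4\sqrt{n}\,RL}{r\ee}\right\rceil^n,
\end{align*}
where the volume is taken in $F$. For the left inequality, at most $N$ cubes of side $2R\ee/L$ cover $\U$. For the right one, cut $[-R,R]^n$ into subcubes of diameter at most $r\ee/(2L)$, and pick points of $\U$ as above.
\end{rem}

\begin{rem}
The condition $0\notin\U$ is a standing assumption in \cite{Sharf}, but \eqref{eq.Goal} also holds without it. Restrict the supremum defining the gain, and the condition \eqref{eq.Net}, to $u\neq0$. If $0$ is an isolated point of $\U$, define $r$ using $\U\setminus\{0\}$, and the proofs are unchanged. If $0$ is a limit point, then for any finite $S$ we have $\dist(u,S)\ge\|u\|$ for all sufficiently small $u$. Theorem \ref{thm.Lower} then shows that both complexities are infinite for $\ee<L$.
\end{rem}

\begin{rem}
The assumption of finite dimension cannot simply be dropped, so Theorem \ref{thm.Main} does not follow from Corollary \ref{cor.Sandwich} alone. Take orthonormal signals $e_0,e_1,\dots$, and let $\U$ consist of $s=5e_0$ and $v_j=4e_0+2e_j$ for $j\ge1$. Then $\|v_j\|=2\sqrt5$, $\|v_j-s\|=\sqrt5$, and $\|v_i-v_j\|=2\sqrt2$ for $i\ne j$. Returning the constant operator with value $H(s)$ shows that $\No(\U,\frac12,1)=1$.

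Now let $H(s)=20f$ and $H(v_j)=18f$ for all $j$. This operator is $1$-Lipschitz, with gain $9/\sqrt5$. An algorithm run on $H$ misses some $v_j$. Changing $H(v_j)$ to $20.5f$ keeps the operator $1$-Lipschitz and the data the same, but raises the gain by $\sqrt5/4>\frac12$. Hence $\Ng(\U,\frac12,1)=\infty$.
\end{rem}

\section{Conclusions and Outlook}
We proved Sharf's equivalence between gain estimation and operator approximation by turning the samples of an algorithm for one problem into samples for the other. The argument uses the triangle inequality and the subdivision of a cube. It applies to every admissible input set in a finite-dimensional subspace, and to every tolerance. We have not tried to optimize the constant $k^n$, and its best dependence on the dimension is a natural question. Another is whether an equally direct reduction exists for passivity indices, or for noisy measurements.

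\end{document}
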